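# Recovering the Planted Solution of a Random Absolute Value Equation: a Threshold at $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the absolute value equation $Ax-|x|=b$ when the $n\times n$ matrix $A$ has independent centred entries of standard deviation $\sigma$ and $b$ is generated from an independent hidden vector $x^*$. For Gaussian $A$, standard Gaussian $x^*$, large $n$ and $\sigma\ge C/\sqrt n$, we prove that the least probability of error in recovering $x^*$ has exact order $\min\{1,\sigma^{-1}n^{-1/4}\}$. In this range, recovery with probability tending to one is therefore possible if and only if $\sigma n^{1/4}\to\infty$. We also give a smoothing method that solves $O(\ln n)$ linear systems and, for $\sigma\le n$, attains this error probability up to a factor $\ln^5 n$. Its guarantee holds for i.i.d. symmetric subgaussian entries and for hidden vectors with independent subgaussian coordinates of bounded density. This includes the uniform test problems used to compare general-purpose methods. The lower bound concerns the recovery of $x^*$, not the computation of an arbitrary solution.

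**Keywords:** absolute value equation; smoothing function; random matrix; phase transition

**AMS Subject Classification:** 90C33; 65H10; 60B20; 68Q87

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation asks for a vector $x$ with

$$F(x):=Ax-|x|=b, \tag{AVE}$$

where $|x|$ is taken componentwise. It is equivalent to the linear complementarity problem and is NP-hard; see the survey [8].

Guarantees of efficiency need structure. If all singular values of $A$ exceed 1, the solution is unique [14] and can be computed in polynomial time. The same holds when $|A^{-1}|$ has spectral radius below 1 [8, 19]. Newton and smoothing Newton methods have been analysed under conditions of this kind [6, 12].

Methods for the general case are compared on test problems due to Mangasarian [11]. The entries of $A$ are uniform on $[-10,10]$, those of $x^*$ are uniform on $[-1,1]$, and $b=F(x^*)$. The smallest singular value is then of order $n^{-1/2}$. Abdallah, Haddou and Migot [1] designed a smoothing method to reduce the number of failures on these problems. For $n=64,128,256$, each of the four methods they test fails on between 2 and 13 instances out of 100, with no clear decrease in $n$. A hybrid method [13] has done better in experiments.

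We know of no published proof that a polynomial method has a vanishing failure rate on these problems, and of no published limit on what a method can achieve. The smoothed analysis of general Lipschitz fixed point problems in [2] gives running times $2^{O(n)}$.

We address both questions for entries of a general size $\sigma$. The answer depends on the single parameter

$$\omega=\frac1{\sigma n^{1/4}} .$$

- For symmetric subgaussian matrices and planted vectors satisfying hypothesis (H) below, and for $\sigma\le n$, a smoothing method returns $x^*$ exactly with probability at least $1-C\omega\ln^5n$ (Theorem 3.5). This covers the test problems. It also allows entries almost as small as $n^{-1/4}$.
- For Gaussian data with $n$ and $\sigma\sqrt n$ above an absolute constant, every method misses $x^*$ with probability at least $c\min\{1,\omega\}$, whatever its running time. The solution of least Euclidean norm attains this order (Theorem 4.5).

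Here is the heuristic reason for the exponent $1/4$. Moving $x^*$ by a unit distance changes about $\sqrt n$ signs. Each change moves the signed smallest singular value of the Jacobian by about $\pm1/n$, for a total of $n^{-3/4}$. That singular value has typical size $\sigma n^{-1/2}$, and the ratio is $\omega$. With probability about $\omega$, the map $F$ therefore folds near $x^*$ and creates a second solution that is about as plausible as $x^*$.

Several tools are borrowed. The iteration is Bakushinskii's iteratively regularized Gauss–Newton method [4], with a Jacobian smoothed in the spirit of [1, 6]. Its final linear system is the heuristic of [1, Section 5]. Lemma 3.1 is an elementary, weaker form of the local laws of [5], and Lemma 3.2 follows the chaining argument of [15]. Section 4 uses the Kac–Rice method [3], with determinant computations like those of [7].

Section 2 describes the model and the scheme, and Section 3 proves convergence. Section 4 determines the optimal probability of error. Section 5 states the algorithm and applies it to the test problems.

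## 2 AVE as a Sequence of Least Squares Problems

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. We set $D(x)=\operatorname{diag}(\operatorname{sign}x)$. The projector on the coordinates in $S$ is $\Pi_S$, and $v_S=\Pi_Sv$. Throughout,

$$\kappa=\sigma\sqrt n,\qquad \ell=\ln n .$$

The model is the following, for a fixed constant $K$.

**(H)** We have $A=\sigma(\xi_{ik})$, where the $\xi_{ik}$ are i.i.d. and symmetric, with variance 1 and $\mathbb Ee^{\xi_{ik}^2/K^2}\le2$. The vector $x^*$ is independent of $A$. Its coordinates are independent, have densities bounded by $K$, and satisfy $\mathbb Ee^{(x_i^*)^2/K^2}\le2$. Finally, $b=F(x^*)$.

The positive constants $c,C$ depend only on $K$ and may change from line to line.

Let $\theta(t)=\max\{-1,\min\{t,1\}\}$ and $\theta_r(t)=\theta(t/r)$. We use $\theta_r$ as a Lipschitz substitute for the sign. Set

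$$J=\lceil6\log_2n\rceil,\qquad\lambda_j=2^{-j}\kappa,\qquad r_j=\ell^2\big(2^{-j}\sqrt n+n^{-1/2}\big).$$

Starting from $x^0=0$, define $\Theta_j=\operatorname{diag}(\theta_{r_j}(x^j_i))$ and

$$x^{j+1}=\arg\min_x\ \big\|Ax-|x^j|-\Theta_j(x-x^j)-b\big\|^2+\lambda_j^2\|x\|^2. \tag{P$_j$}$$

We measure errors in norms adapted to the matrix. For a square matrix $M$ and $\lambda>0$, put

$$P_\lambda(M)=(MM^T+\lambda^2I)^{-1/2},\qquad Q_\lambda(M)=(M^TM+\lambda^2I)^{-1/2},$$

$$\Sigma_\lambda(M)=\begin{pmatrix}P_\lambda(M)&0\\0&Q_\lambda(M)\end{pmatrix},\qquad B_\lambda(M)=\begin{pmatrix}\lambda I&M\\M^T&-\lambda I\end{pmatrix}.$$

Then $B_\lambda^2=\Sigma_\lambda^{-2}$. If $q=\sqrt{s^2+\lambda^2}$, then $\int_q^{2q}(s^2+t^2)^{-1}dt\ge1/(5q)$. Applying this to the singular values $s$ of $M$ gives

$$P_\lambda(M)\preceq5\int_\lambda^{2(\|M\|+\lambda)}(MM^T+t^2I)^{-1}dt, \tag{1}$$

and similarly for $Q_\lambda(M)$.

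**Lemma 2.1.** *Let $P,Q,\Sigma$ correspond to $(M,\lambda)$. Let $\tilde M=M+\Delta$, where $\|P^{1/2}\Delta Q^{1/2}\|\le1/2$. Then:*

*(a) the singular values of $\Sigma^{1/2}B_\lambda(\tilde M)\Sigma^{1/2}$ lie in $[1/2,3/2]$;*

*(b) $\Lambda^{-1}\Sigma\preceq\Sigma_\lambda(\tilde M)\preceq\Lambda\Sigma$, where $\Lambda=C\ln(2+\|\tilde M\|/\lambda)$.*

*Proof.* The matrix $\Sigma^{1/2}B_\lambda(M)\Sigma^{1/2}$ is orthogonal, and $\Delta$ changes it by at most $1/2$ in norm. This proves (a).

The hypothesis remains true when $\lambda$ is replaced by $t\ge\lambda$, because $\Sigma_t(M)\preceq\Sigma$. The upper left block of $B_t(\tilde M)^{-1}$ is $t(\tilde M\tilde M^T+t^2I)^{-1}$. By (a), this block is at most $2P_t(M)\preceq2P$. The lower right block is treated in the same way. Hence (1) gives $\tilde\Sigma:=\Sigma_\lambda(\tilde M)\preceq\Lambda'\Sigma$, with $\Lambda'=10\ln(2+2\|\tilde M\|/\lambda)$.

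For the other direction, let $\tilde B=B_\lambda(\tilde M)$. Using (a) again,

$$\tilde\Sigma^{-1}=\tilde B\tilde\Sigma\tilde B\preceq\Lambda'\tilde B\Sigma\tilde B\preceq\tfrac94\Lambda'\Sigma^{-1}. \qquad\square$$

The next lemma bounds the error after one step.

**Lemma 2.2.** *Let $h^j=x^j-x^*$ and $y=|x^j|-|x^*|-\Theta_jh^j$. Let $P,Q$ correspond to $(M,\lambda_j)$, and suppose that $\|P^{1/2}(A-\Theta_j-M)Q^{1/2}\|\le1/2$. Then*

$$\|Q^{-1/2}h^{j+1}\|\le2\|P^{1/2}y\|+2\lambda_j\|Q^{1/2}x^*\| .$$

*Proof.* The vector $h^{j+1}$ minimizes $\|(A-\Theta_j)h-y\|^2+\lambda_j^2\|x^*+h\|^2$. With $w=(y-(A-\Theta_j)h^{j+1})/\lambda_j$, the optimality condition reads

$$B_{\lambda_j}(A-\Theta_j)\binom{w}{h^{j+1}}=\binom{y}{\lambda_jx^*}.$$

Now apply Lemma 2.1(a). $\square$

## 3 Convergence

Assume (H) and $\sigma\le n$. Let $\varepsilon=C_0\omega\ell^5$, where the constant $C_0\ge1$ is fixed in Lemma 3.4. We will bound the failure probability by $C\varepsilon$. We may therefore assume that $n$ is large and that $\varepsilon\le1$. Then $\kappa\ge n^{1/4}$ and $\varepsilon\ge n^{-5/4}$.

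Put $S_j=\{i:|x_i^*|\le2r_j\}$. By the density bound and the Bernstein and Chernoff inequalities, with probability at least $1-Cn^{-3}$,

$$\|x^*\|^2\le Cn,\qquad\min_i|x_i^*|>n^{-4},\qquad|S_j|\le Cnr_j\quad(0\le j\le J). \tag{2}$$

We fix such an $x^*$. Replacing $(A,x^*)$ by $(AD(x^*),|x^*|)$ preserves $b$ and the law of $A$, and multiplies the iterates by $D(x^*)$. So we may assume $x^*>0$, and we set

$$M=A-I .$$

Four lemmas prepare the convergence theorem.

**Lemma 3.1.** *With probability at least $1-n^{-5}$, we have $\|M\|\le C\kappa$ and, for all $\lambda\in[\kappa n^{-7},\kappa]$, the diagonal entries of $\Sigma_\lambda(M)$ are at most $C\ell\big(\frac1\kappa+\frac1{n\lambda}\big)$.*

*Proof.* The norm bound is standard [18, Theorem 4.4.5]. Let $N(t)=t^2\operatorname{tr}(MM^T+t^2I)^{-1}$.

If $m$ is the $i$-th row of a matrix $X$, and $X'$ consists of the other rows, the Schur complement formula gives

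$$\big((XX^T+t^2I)^{-1}\big)_{ii}=\frac1{t^2+m^TTm},\qquad T=t^2(X'^TX'+t^2I)^{-1}\preceq I. \tag{3}$$

We use (3) for $X=M$, for $X=M^T$, and for the transpose of $M$ with its $i$-th row deleted. In each case $|\operatorname{tr}T-N(t)|\le3$ by interlacing. Also $m=\sigma\xi-e$, where $e$ is deterministic and $\xi$ is independent of $T$.

By [16, Theorem 2.1 and Corollary 2.4], conditionally on $T$, the inequalities

$$m^TTm\ge\tfrac14\sigma^2\operatorname{tr}T,\qquad\xi^TT\xi\le4\operatorname{tr}T$$

fail with probability at most $4e^{-c\operatorname{tr}T}$. Outside an event of probability $n^{-6}$, they thus hold whenever $N(t)\ge C'\ell$, for all three choices of $X$, all $i$, and all $t=2^{-k}\kappa\ge\kappa/n$.

Take such a $t$, with $N=N(t)\ge C'\ell$. By (3), the diagonal entries of $(MM^T+t^2I)^{-1}$ and $(M^TM+t^2I)^{-1}$ are at most $C/(\sigma^2N)$. The third choice of $X$ shows that the matrix $T$ attached to row $i$ of $M$ has $T_{ii}\le Ct^2/(\sigma^2N)$. That row is $m=\sigma\xi-e_i$, so

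$$m^TTm\le C\sigma^2N+Ct^2/(\sigma^2N).$$

Summing (3) over $i$ yields

$$nt^2\le t^2N+C\sigma^2N^2+Ct^2/\sigma^2 .$$

Since $C/\sigma^2\le n/4$ and $t\le\kappa$, it follows that $N(t)\ge cnt/\kappa$.

We have $N(\kappa)\ge cn$ by the norm bound, and $N(t/2)\ge N(t)/4$ always. By induction, the estimate therefore holds at all these $t$ down to $t_0=C''\kappa\ell/n$. At each of them, the diagonal entries of both resolvents are at most $C/(\kappa t)$.

These entries are at most $t^{-2}$, and $t^2$ times each entry is nondecreasing in $t$. So for every $t>0$ they are at most $C/(\kappa t)+C\ell/(nt^2)$. Inequality (1) completes the proof. $\square$

For $P\succ0$, let $\mathcal E(P)=\{w:\|P^{-1/2}w\|\le1\}$. We say that $P$ is *$(d,a)$-bounded on $S$* if all its diagonal entries are at most $d$ and $\|\Pi_SP\Pi_S\|\le a$. In that case every $w\in\mathcal E(P)$ satisfies $\|w\|_\infty\le\sqrt d$ and $\|w_S\|\le\sqrt a$.

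**Lemma 3.2.** *Let $P,Q$ be $(d,a)$-bounded on $S$. Let the functions $f_i$, $i\in S$, satisfy*

$$|f_i(u,v)|\le|v|,\qquad|f_i(u,v)-f_i(u',v')|\le|u-u'|+|v-v'| .$$

*Let $\epsilon_i$ be independent uniform signs. With probability at least $1-n^{-10}$,*

$$\sup_{w\in\mathcal E(P),\ u,v\in\mathcal E(Q)}\Big|\sum_{i\in S}\epsilon_iw_if_i(u_i,v_i)\Big|\le C\ell^{3/2}\sqrt{ad}. \tag{4}$$

*Proof.* On the index set, the map $(w,u,v)\mapsto(w_if_i(u_i,v_i))_{i\in S}$ is $3\sqrt a$-Lipschitz from the maximum norm to the Euclidean norm. The process in (4) thus has subgaussian increments for the metric $3\sqrt a\,\|\cdot\|_\infty$. It is also deterministically $3\sqrt{an}$-Lipschitz for the maximum norm.

Let $g$ be a standard Gaussian vector. By the dual Sudakov inequality [9, Section 3.3], the logarithm of the covering number of $\mathcal E(Q)$ in the maximum norm at scale $t$ is at most

$$C\big(\mathbb E\|Q^{1/2}g\|_\infty\big)^2/t^2\le Cd\ell/t^2 .$$

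The same holds for $\mathcal E(P)$.

Replace the index set by a net at scale $\sqrt{d/n}$ containing 0. This costs at most $3\sqrt{ad}$. On the net, Dudley's inequality in tail form [18, Theorem 8.1.6] gives, with the stated probability, the bound

$$C\sqrt a\Big(\int_0^{2\sqrt d}\min\{\sqrt{d\ell}/t,\sqrt{n\ell}\}\,dt+\sqrt{d\ell}\Big)\le C\ell^{3/2}\sqrt{ad}. \qquad\square$$

Set $\eta=\varepsilon\sigma/\sqrt n$. For a large constant $C_1$, independent of $C_0$, define

$$z_j=1+\frac{\sigma}{\sqrt n\max\{\lambda_j,\eta\}},\qquad d_j=\frac{C_1\ell z_j}\kappa,\qquad a_j=\frac{C_1^2\ell^2z_j}\sigma,\qquad\rho_j=C_1\lambda_j\sqrt{n\ell d_j}.$$

For large $n$, direct substitution gives

$$z_j\le\frac2\varepsilon,\qquad d_j\le a_j,\qquad\rho_{j+1}\ge\frac{\rho_j}2,\qquad\rho_j\sqrt{d_j}=C_1^2\ell^{3/2}\frac{\lambda_jz_j}\sigma\le r_j. \tag{5}$$

We write $P_j=P_{\lambda_j}(M)$ and $Q_j=Q_{\lambda_j}(M)$.

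**Lemma 3.3.** *With probability at least $1-C\varepsilon$, the matrix $M$ is invertible, $\|M\|\le C\kappa$, and the following hold for all $j\le J$:*

*(a) $P_j$ and $Q_j$ are $(d_j,a_j)$-bounded on $S_j$;*

*(b) $\lambda_j\|Q_j^{1/2}x^*\|\le\rho_j/8$.*

*Proof.* We use [10, Theorem 1.1]. It states that an $n\times n$ matrix $X$ with independent, uniformly anti-concentrated entries and $\mathbb E\|X\|_F^2=O(n^2)$ satisfies

$$\mathbb P(s_{\min}(X)\le\varepsilon/\sqrt n)\le C\varepsilon+2e^{-cn}.$$

The entries need not be centred. Applied to $M/\sigma$, this allows us to assume $s_{\min}(M)\ge\eta$. Then $\|P_j\|,\|Q_j\|\le1/\max\{\lambda_j,\eta\}$, and $\Sigma_\lambda(M)\preceq\sqrt2\,\Sigma_\eta(M)$ for $\lambda\le\eta$. Lemma 3.1 now gives the diagonal bounds.

Both the law of $M$ and the properties just obtained are invariant under conjugation by signed permutations. We may therefore fix $M$, regard $S_j$ as a uniformly random set of its size, and give the coordinates of $x^*$ independent random signs.

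Now $\|\Pi_{S_j}Q_j\Pi_{S_j}\|$ is the norm of $\sum_{i\in S_j}Q_j^{1/2}e_ie_i^TQ_j^{1/2}$. The summands are positive semidefinite with norm at most $d_j$, and the sum has mean $(|S_j|/n)Q_j$. By the matrix Chernoff inequality for sampling without replacement [17, Theorem 2.2], with probability at least $1-n^{-10}$ this norm is at most

$$C\Big(\frac{|S_j|}n\|Q_j\|+\ell d_j\Big)\le a_j .$$

The same argument applies to $P_j$, which proves (a).

Finally, the subgaussian tail bound for sums of vectors with random signs gives, with probability at least $1-n^{-10}$,

$$\|Q_j^{1/2}x^*\|^2\le C\ell\sum_i(x_i^*)^2(Q_j)_{ii}\le Cn\ell d_j .$$

This proves (b). $\square$

The next lemma is the main step. Lemma 3.2 needs random signs, but the rows of $M$ are not symmetric because of the term $-I$. We remove that term one row at a time, and show that the ellipsoids stay comparable throughout.

Fix $j$ and omit it from the notation. Let $[v]$ be the projection of $v$ on $[-\sqrt d,\sqrt d]$, and define

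$$f_i^1(u,v)=v,\qquad f_i^2(u,v)=\theta_r(x_i^*+\rho u)\,[v],\qquad f_i^3(u,v)=\frac{|x_i^*+\rho v|-|x_i^*|}\rho .$$

Since $\rho\sqrt d\le r$, all three satisfy the hypotheses of Lemma 3.2.

**Lemma 3.4.** *If $C_0$ is large enough, then on the event of Lemma 3.3, apart from an event of probability $n^{-5}$, we have for all $j\le J$ and $k=1,2,3$*

$$\sup_{w\in\mathcal E(P_j),\ u,v\in\mathcal E(Q_j)}\Big|\sum_{i\in S_j}w_if_i^k(u_i,v_i)\Big|\le\frac1{16}. \tag{6}$$

*Proof.* For $T\subseteq S$, let $M_T=M+\Pi_T$, and let $P_T,Q_T,\Sigma_T$ correspond to $(M_T,\lambda)$. Fix $\Lambda=C\ell$ so that Lemma 2.1(b) holds with this value for all the matrices $M_T$ on the event of Lemma 3.3.

Let $\beta$ be the right side of (4) for the parameters $(\Lambda^2d,\Lambda^2a)$. Since $\sigma\kappa=\omega^{-2}$, (5) gives

$$\beta\le C\ell^5\omega z_j\le C/C_0 .$$

Choose $C_0$ so that $\beta\le1/16$. Then also $\Lambda d\le\Lambda\sqrt{ad}\le1/2$.

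The rows of $M_T$ indexed by $T$ are rows of $A$. Multiplying them by independent signs preserves the law of $M_T$. It leaves $Q_T$ unchanged and conjugates $P_T$ by those signs, so it also preserves boundedness. Lemma 3.2 therefore shows that, for fixed $T$, $k$ and $\gamma\in\{1,\Lambda\}$, the following implication fails with probability at most $n^{-10}$:

> $(*)$ If $\gamma P_T$ and $\gamma Q_T$ are $(\Lambda^2d,\Lambda^2a)$-bounded on $T$, then $\big|\sum_{i\in T}w_if_i^k(u_i,v_i)\big|\le\beta$ for all $w\in\mathcal E(\gamma P_T)$ and $u,v\in\mathcal E(\gamma Q_T)$.

Fix an ordering of $S$. By a union bound, we may assume $(*)$ for all its initial segments $T$ and all $j,k,\gamma$. We claim that every initial segment satisfies

$$\Lambda^{-1}\Sigma_\emptyset\preceq\Sigma_T\preceq\Lambda\Sigma_\emptyset. \tag{7}$$

This is clear for $T=\emptyset$. Suppose it holds for $T$, and let $T'=T\cup\{i\}$ be the next segment. Then

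$$\|P_T^{1/2}e_ie_i^TQ_T^{1/2}\|\le\Lambda d\le1/2,$$

so Lemma 2.1 gives $\Sigma_{T'}\preceq\Lambda^2\Sigma_\emptyset$. Hence $(*)$ applies to $T'$ with $\gamma=k=1$, and yields

$$\|P_{T'}^{1/2}\Pi_{T'}Q_{T'}^{1/2}\|\le\beta .$$

Apply Lemma 2.1 again, now to the matrix $M_{T'}$ and the perturbation $-\Pi_{T'}$. This gives (7) for $T'$ with the same constant $\Lambda$, and proves the claim.

By (7) for $T=S$, the implication $(*)$ applies with $\gamma=\Lambda$. Moreover $\mathcal E(P_\emptyset)\subseteq\mathcal E(\Lambda P_S)$ and $\mathcal E(Q_\emptyset)\subseteq\mathcal E(\Lambda Q_S)$. This proves (6). $\square$

**Theorem 3.5.** *Assume (H), $n\ge2$ and $0<\sigma\le n$. With probability at least*

$$1-\frac{C\ln^5n}{\sigma n^{1/4}},$$

*the linear system $(A-D(x^J))x=b$ is nonsingular and its solution is $x^*$.*

*Proof.* We work on the events of Lemmas 3.3 and 3.4, and prove by induction that

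$$\|Q_j^{-1/2}h^j\|\le\rho_j. \tag{8}$$

For $j=0$ we have $h^0=-x^*$, and the square of the left side is at most $C\kappa n\le\rho_0^2$.

Assume (8) for $j$, and put $u=h^j/\rho_j\in\mathcal E(Q_j)$. By (5), $\|h^j\|_\infty\le r_j$. Hence $x_i^j>r_j$ for $i\notin S_j$. It follows that the matrix $\Delta=I-\Theta_j$ and the vector $y$ of Lemma 2.2 are supported on $S_j$. For $w\in\mathcal E(P_j)$ and $v\in\mathcal E(Q_j)$,

$$w^T\Delta v=\sum_{i\in S_j}w_i(f_i^1-f_i^2)(u_i,v_i),\qquad w^Ty=\rho_j\sum_{i\in S_j}w_i(f_i^3-f_i^2)(u_i,u_i).$$

By (6), $\|P_j^{1/2}\Delta Q_j^{1/2}\|\le1/8$ and $\|P_j^{1/2}y\|\le\rho_j/8$. Lemmas 2.2 and 3.3(b) give

$$\|Q_{j+1}^{-1/2}h^{j+1}\|\le\|Q_j^{-1/2}h^{j+1}\|\le\rho_j/2\le\rho_{j+1}.$$

This proves (8). At the last step, (5) yields

$$\|h^J\|_\infty\le\rho_J\sqrt{d_J}\le C\ell^{3/2}n^{-11/2}/\varepsilon<n^{-4}.$$

By (2), $D(x^J)=D(x^*)$. The final system is thus $Mx=Mx^*$, and $M$ is invertible. $\square$

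## 4 Error Estimate for Arbitrary Methods

In this section the entries of $A$ are independent $N(0,\sigma^2)$, and $x^*$ is an independent standard Gaussian vector, whose density we denote by $\gamma$. We assume that $n$ and $\kappa$ exceed a large absolute constant. All constants are now absolute.

We begin with an estimate for Gaussian determinants.

**Lemma 4.1.** *Let $Z=\bar Z+\sigma G$ have order $p=n-1$, where $G$ is standard Gaussian and $\|\bar Z\|\le1$. Then*

$$\mathbb E(\det Z)^2=\int_0^\infty e^{-s}\det(\bar Z^T\bar Z+\sigma^2sI)\,ds, \tag{9}$$

*and for every deterministic matrix $\Delta$,*

$$\|\operatorname{tr}(\operatorname{adj}(Z)\Delta)\|_{L^2}\le C\Big(\frac{\|\Delta\|_F}\kappa+\frac{\|\Delta\|_*}{\kappa^2}\Big)\|\det Z\|_{L^2}. \tag{10}$$

*Proof.* We may take $\bar Z=\operatorname{diag}(z_i)$ with $z_i\in[0,1]$. Let $e_j$ be the $j$-th elementary symmetric function of the $z_i^2$, and let $c_j=(p-j)!\,\sigma^{2(p-j)}$.

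Expand $\det Z$ as a sum of minors of $\bar Z$ times complementary minors of $\sigma G$. Distinct minors of $G$ are orthogonal in $L^2$, and a minor of order $k$ has squared norm $k!$. Hence $\mathbb E(\det Z)^2=\sum_jc_je_j$, which is (9).

Now differentiate this expansion with respect to $\bar Z$ in the direction $\Delta$. Write $z_T=\prod_{i\in T}z_i$. The principal minor on $T$ has derivative $\sum_{i\in T}\Delta_{ii}z_{T\setminus\{i\}}$. For $i\ne k$, the minor with rows $T\cup\{i\}$ and columns $T\cup\{k\}$ has derivative $\pm\Delta_{ik}z_T$. All other derivatives vanish. The square of the left side of (10) is therefore at most

$$\|\Delta\|_F^2\sum_{j\le p-1}c_{j+1}e_j+\|\Delta\|_*^2\sum_{j\le p-2}c_{j+2}e_j .$$

Since $(j+1)e_{j+1}\le(p-j)e_j$, we have $c_{j+1}e_{j+1}\le c_je_j/(\sigma^2(j+1))$. This factor is at most $1/2$ for $j\ge n/4$. The indices $j>n/2$ thus carry a fraction at most $C2^{-n/4}$ of $\sum_jc_je_j$.

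For $j\le n/2$ we have $c_{j+1}/c_j\le C/\kappa^2$ and $c_{j+2}/c_j\le C/\kappa^4$. For the other indices these ratios are at most $n/\kappa^2$ and $n^2/\kappa^4$. This proves (10). $\square$

Let $u,v$ be unit vectors and let $D$ be a diagonal matrix of signs. Put

$$\alpha=u^TDv,\qquad Y=(I-uu^T)(A-D)(I-vv^T).$$

We regard $Y$ as a square Gaussian matrix from $v^\perp$ to $u^\perp$, oriented so that $\det Y$ means $\det(Y+uv^T)$. The *tilted law* of $Y$ is its law reweighted by $(\det Y)^2/\mathbb E(\det Y)^2$. We write $\tilde{\mathbb E}$ for expectation under it. Finally, let

$$w(\alpha)=\tfrac12|\mathbb S^{n-1}|^2(2\pi\sigma^2)^{1/2-n}e^{-(2-\alpha^2)/(2\sigma^2)}\,\mathbb E(\det Y)^2 .$$

**Lemma 4.2.** *(a) The ratio of $w(\alpha)$ to $(\sqrt n/\sigma)e^{\alpha^2/(2\sigma^2)}$ lies between $c$ and $C$.*

*(b) $\tilde{\mathbb E}\|Y^{-1}\|_F^2\le Cn^2/\kappa^2$.*

*(c) If $|S|\le\kappa^2$ and $W=2D\Pi_S+zv^T$ for a fixed vector $z$, then*

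$$\Big(\tilde{\mathbb E}\Big|\frac{\det(Y+W)}{\det Y}-u^TWv\Big|^2\Big)^{1/2}\le\frac C\kappa\Big(\sqrt{|S|}\,|u^TWv|+\|Wv\|\,\|u_S\|\Big).$$

*Proof.* (a) The mean of $Y$ has $n-2$ singular values equal to 1 and one equal to $|\alpha|$. Substituting $t=s+\sigma^{-2}$ in (9) gives

$$\mathbb E(\det Y)^2=\sigma^{2n-2}e^{1/\sigma^2}\int_{\sigma^{-2}}^\infty e^{-t}t^{n-2}\big(t-(1-\alpha^2)\sigma^{-2}\big)dt .$$

As $\sigma^{-2}\le n/4$, the integral lies between $(n-1)!/4$ and $(n-1)!$. By the duplication formula,

$$\tfrac12|\mathbb S^{n-1}|^2(2\pi)^{1/2-n}(n-1)!=\sqrt2\,\Gamma(\tfrac{n+1}2)/\Gamma(\tfrac n2),$$

which has order $\sqrt n$.

(b) Apply (10) to each entry of $\operatorname{adj}Y$.

(c) Let $\Delta$ be the compression of $2D\Pi_S$ to a map from $v^\perp$ to $u^\perp$. The bordered determinant formula gives

$$\det(Y+W)=(u^TWv)\det(Y+\Delta)-q^T\operatorname{adj}(Y+\Delta)q',$$

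where $\|q\|\le2\|u_S\|$ and $\|q'\|\le\|Wv\|$.

For $t\in[0,1]$, the mean of $Y+t\Delta$ has norm at most 1. Also $\|\Delta\|_F\le2\sqrt{|S|}$ and $\|\Delta\|_*\le2|S|$. Inequality (10) and Gronwall's lemma yield

$$\|\det(Y+\Delta)-\det Y\|_{L^2}\le C\kappa^{-1}\sqrt{|S|}\,\|\det Y\|_{L^2}.$$

The remaining term is bounded by applying (10) to the rank-one matrix $q'q^T$. $\square$

The next lemma shows that the orientation of $F$ is sensitive to changes of sign.

**Lemma 4.3.** *Suppose that the sign matrices $D,D'$ differ in $m$ places, where $1\le m\le c\kappa^2$. Then*

$$\mathbb P\big(\det(A-D)\det(A-D')<0\big)\ge c\sqrt m/\kappa .$$

*Proof.* Write $A-D=Y+suv^T$, where $s$ is the smallest singular value and $u,v$ are its singular vectors. This parametrization is two-to-one. Variations $\dot u,\dot v$ produce the off-diagonal blocks $s\dot u-Y\dot v$ and $s\dot v-Y^T\dot u$, so its Jacobian is $\det(Y^TY-s^2I)$. The entries of $A$ outside the block from $v^\perp$ to $u^\perp$ have sum of squares $(s+\alpha)^2+2(1-\alpha^2)$.

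Take as reference measure the Lebesgue measure for $s$, the uniform laws for $u$ and $v$, and the tilted law for $Y$. The density of $(s,u,v,Y)$ is then

$$w(\alpha)\,e^{-(s^2+2s\alpha)/(2\sigma^2)}\det\big(I-s^2(Y^TY)^{-1}\big)\,\mathbf 1\{0<s<s_{\min}(Y)\}. \tag{11}$$

Let $S$ be the set where $D$ and $D'$ differ. For uniform $u,v$, the variable $X=u_S^TDv_S$ is symmetric, with $\mathbb EX^2=m/n^2$ and $\mathbb EX^4\le9m^2/n^4$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$,

$$X\le-\frac{\sqrt m}{2n},\qquad\|u_S\|+\|v_S\|\le C\sqrt{m/n}.$$

Fix such $u,v$ and let $0<s\le\sqrt m/(2n)$. Then $A-D'=Y+W$ with $W=2D\Pi_S+suv^T$, and

$$u^TWv=s+2X\le-\frac{\sqrt m}{2n}.$$

The error in Lemma 4.2(c) is at most $C(\sqrt m/\kappa)|u^TWv|$. Also $s^2\tilde{\mathbb E}\|Y^{-1}\|_F^2\le Cm/\kappa^2$. So with tilted probability at least $1/2$,

$$\frac{\det(A-D')}{\det Y}<0<s=\frac{\det(A-D)}{\det Y}\qquad\text{and}\qquad s^2\|Y^{-1}\|_F^2\le\frac12 .$$

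Since $s\le1$ and $s/\sigma^2\le1$, the density (11) is at least $c\sqrt n/\sigma$ on this event. Integrating over $s$ proves the lemma. $\square$

We call $x'\ne x$ a *twin* of $x$ if $F(x')=F(x)$. Write $x'=x+Rv$ with $\|v\|=1$. Let $D'=D(x')$, and let $S$ be the set where the signs of $x$ and $x'$ differ. Then $x'$ is a twin exactly when

$$Av=\varphi:=(|x'|-|x|)/R .$$

Put $y=\varphi-D(x)v$ and $y'=\varphi-D'v$. A coordinatewise check gives

$$y=\frac{2|x'_S|}R,\qquad y'=-\frac{2|x_S|}R,\qquad\|y'\|\le2\|v_S\|,\qquad1-\|\varphi\|^2\le\|v_S\|^2. \tag{12}$$

We count twins with the help of a reference law $\mathbb P_R$. Under it, $x$ is standard Gaussian, $u$ and $v$ are uniform on the sphere, and these three are independent. Given them, $Y$ has the tilted law for $(u,v,D')$, and $A=D'+Y+y'v^T$.

**Lemma 4.4.** *Let $x(\tau)$ be a smooth random path independent of $A$, with each $x(\tau)$ standard Gaussian. Let $R(\tau)>0$ be smooth and deterministic, and let $\mathcal B$ be a measurable property of $(x,x',A)$. Consider the pairs $(\tau,v)$ for which $x(\tau)+R(\tau)v$ is a twin of $x(\tau)$ with property $\mathcal B$. Their expected number is at most*

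$$\frac C\sigma\int e^{C\omega^2R}\,\big(\mathbb E\|\partial_\tau\varphi\|^2\big)^{1/2}\,\mathbb P_R(\mathcal B)^{1/4}\,d\tau, \tag{13}$$

*where the expectation is over the path and a uniform $v$. In particular, the expected number of twins of $x^*$ with property $\mathcal B$ is at most*

$$C\omega\int_0^\infty R^{-1/2}e^{C\omega^2R}\,\mathbb P_R(\mathcal B)^{1/4}\,dR. \tag{14}$$

*Proof.* Condition on the path. Apply the area formula to the locally Lipschitz map $(\tau,v,X)\mapsto A=\varphi v^T+X$, where $Xv=0$. Its Jacobian is

$$\big|\det\big[(A-D')|_{v^\perp},\ \partial_\tau\varphi\big]\big| .$$

Next describe $(A-D')|_{v^\perp}$ by a unit normal $u$ to its range and the resulting map $Y:v^\perp\to u^\perp$. This description is two-to-one and has Jacobian $|\det Y|$. The first Jacobian becomes $|\det Y|\,|u^T\partial_\tau\varphi|$.

With $\alpha=u^TD'v$, the entries of $A$ outside the block from $v^\perp$ to $u^\perp$ have sum of squares $\|\varphi\|^2+1-\alpha^2$. The expected number of pairs is therefore

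$$\int\mathbb E_R\Big[w(\alpha)\,e^{(1-\|\varphi\|^2)/(2\sigma^2)}\,|u^T\partial_\tau\varphi|\,\mathbf 1_{\mathcal B}\Big]d\tau .$$

Use Lemma 4.2(a), (12), and Hölder's inequality with exponents $4,2,4$. Since $\mathbb E(u^Tz)^2=\|z\|^2/n$, the bound (13) follows once we show

$$\mathbb Ee^{2(\alpha^2+\|v_S\|^2)/\sigma^2}\le Ce^{C\omega^2R}. \tag{15}$$

Given $x$ and $v$, the variable $\alpha$ is distributed as a coordinate of $u$. Thus $\mathbb Ee^{2\alpha^2/\sigma^2}\le C$, because $\kappa$ is large.

Given $v$, the events $\{i\in S\}$ are independent and have probabilities at most $R|v_i|$. Write $v=g/\|g\|$ with $g$ standard Gaussian. The event $\|g\|^2\ge n/2$ is independent of $v$ and has probability at least $1/2$. Hence

$$\mathbb Ee^{2\|v_S\|^2/\sigma^2}\le2\Big(1+R\sqrt{2/n}\ \mathbb E\big[|g_1|(e^{4g_1^2/\kappa^2}-1)\big]\Big)^n\le2e^{CR\sqrt n/\kappa^2}.$$

As $\omega^2=\sqrt n/\kappa^2$, this proves (15). The same bound on $\mathbb P(i\in S\mid v)$ gives

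$$\mathbb E|S|\le R\sqrt n,\qquad\mathbb E\|v_S\|^2\le CR/\sqrt n. \tag{16}$$

For (14), take $x(\tau)=x^*$ and $R(\tau)=\tau$. Then $\partial_\tau\varphi=-y'/R$, and (12) and (16) apply. $\square$

**Theorem 4.5.** *There are absolute constants $c,C,C_*>0$ with the following property. Let $A$ have independent $N(0,\sigma^2)$ entries, let $x^*\sim N(0,I)$ be independent of $A$, and let $b=F(x^*)$. If $n\ge C_*$ and $\sigma\sqrt n\ge C_*$, then:*

*(a) with probability at least $1-C\omega$, the vector $x^*$ is the unique solution of (AVE) of least Euclidean norm;*

*(b) every estimator $\hat x(A,b)$, randomized or not, satisfies $\mathbb P(\hat x\ne x^*)\ge c\min\{1,\omega\}$.*

*Proof.* (a) We may assume $\omega\le1$. The property $\|x'\|\le\|x\|$ means $x^Tv\le-R/2$, which has $\mathbb P_R$-probability at most $e^{-R^2/8}$. By (14), the expected number of such twins is at most $C\omega$.

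(b) We choose small constants $\delta$ and $\zeta$ in this order, and then $C_*$. Put

$$\mu=\min\{\omega,\zeta^2\},\qquad R_0=\mu^2/\omega^2\le1 .$$

Then $R_0\sqrt n=\mu^2\kappa^2=\min\{\sqrt n,\zeta^4\kappa^2\}$, which is large when $C_*$ is large.

*Step 1: a nearby twin exists with probability at least $c_1\mu$.* Let $g$ be an independent standard Gaussian vector, and set

$$x(\tau)=x^*\cos\tau+g\sin\tau,\qquad0\le\tau\le\tau_0:=\delta R_0/\sqrt n .$$

The number of coordinates whose signs differ at the two ends is binomial, with mean $n\tau_0/\pi=\delta\mu^2\kappa^2/\pi$. It lies between $\delta\mu^2\kappa^2/4$ and $\delta\mu^2\kappa^2$ with probability at least $1/2$. By Lemma 4.3, $F$ has opposite orientations at $x(0)$ and $x(\tau_0)$ with probability at least $c\sqrt\delta\,\mu$.

Apply (13) with $R(\tau)=R_0$. Here $\partial_\tau\varphi=(D'-D(x))\dot x/R_0$, and $\dot x(\tau)$ is standard Gaussian and independent of $x(\tau)$. So (16) gives $\mathbb E\|\partial_\tau\varphi\|^2\le4\sqrt n/R_0$. Therefore some $x(\tau)$ has a twin at distance exactly $R_0$ with probability at most $C\delta\mu$.

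If this does not happen, the Brouwer degree at 0 of

$$h\mapsto F(x(\tau)+h)-F(x(\tau)),\qquad\|h\|\le R_0,$$

does not depend on $\tau$. If moreover neither end of the path has a twin within distance $R_0$, this degree equals the orientation of $F$ at both ends. Both ends have the same law, so

$$2\,\mathbb P(x^*\text{ has a twin within distance }R_0)\ge(c\sqrt\delta-C\delta)\mu .$$

Fix $\delta$ so that the right side equals $2c_1\mu$ with $c_1>0$. The constant $c_1$ does not depend on $\zeta$.

*Step 2: the twin usually has comparable weight.* Define the weight of a point by

$$q(x)=\frac{\gamma(x)}{|\det(A-D(x))|}.$$

Call a twin *light* if $q(x')<c_2q(x)$, where $c_2=\zeta^3e^{-2/\zeta}/2$. We read this inequality with the denominators cleared. We claim that $\mathbb P_R(\text{light})\le C\zeta$ for $R\le R_0$.

Under $\mathbb P_R$,

$$\det(A-D')=(u^Ty')\det Y,\qquad A-D(x)=Y+W,$$

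where $W=2D'\Pi_S+y'v^T$ and $Wv=y$. If $S$ is empty, the first determinant vanishes and the twin is not light. Otherwise we use the following five properties, each of which fails with probability at most $C\zeta$.

1. We have $|S|\le\zeta^3\kappa^2$. This follows from (16) and Markov's inequality.
2. We have $\|y\|\ge\zeta\|y'\|/2$. Indeed, given $v$ and $S$, each ratio $|x_i|/(R|v_i|)$ with $i\in S$ has a nonincreasing density on $[0,1]$. Since $|x_i|+|x_i'|=R|v_i|$, we have $|x_i'|<\zeta R|v_i|$ with probability at most $\zeta$. Except with probability $2\zeta$, such indices carry at most half of $\|v_S\|^2$. Now use (12).
3. We have $|u^Ty|\ge2\zeta\|y\|/\sqrt n$ and $|u^Ty'|\le\|y'\|/(\zeta\sqrt n)$, because $u$ is uniform.
4. We have $|\det(Y+W)/\det Y-u^Ty|\le\zeta\|y\|/\sqrt n$. Indeed, under property 1, Lemma 4.2(c) bounds the mean square of the left side over $u$ and $Y$ by $C\zeta^3\|y\|^2/n$.
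5. We have $x^Tv\le1/\zeta$. As $R\le1$, this gives $\gamma(x')\ge e^{-2/\zeta}\gamma(x)$.

Properties 2 to 4 give $|\det(A-D(x))|\ge\frac12\zeta^3|\det(A-D')|$. With property 5, this proves the claim.

By (14), the expected number of light twins within distance $R_0$ is at most $C\zeta^{1/4}\mu$. Fix $\zeta$ so that this is at most $c_1\mu/2$. Then, with probability at least $c_1\mu/2$, the vector $x^*$ has a twin $x'$ with $q(x')\ge c_2q(x^*)$.

*Step 3: the posterior law.* Almost surely all the matrices $A-D$ are invertible. A change of variables in each orthant shows that the conditional law $\pi$ of $x^*$ given $(A,b)$ is proportional to $q$ on the finite set of solutions. By Step 2,

$$\mathbb E\,\pi(x^*)\le1-\frac{c_1\mu}2\cdot\frac{c_2}{1+c_2}.$$

For every estimator,

$$\mathbb P(\hat x=x^*)\le\mathbb E\max_x\pi(x)\le\Big(\mathbb E\sum_x\pi(x)^2\Big)^{1/2}=\big(\mathbb E\,\pi(x^*)\big)^{1/2}\le1-c\mu .$$

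Since $\mu\ge\zeta^2\min\{1,\omega\}$, the proof is complete. $\square$

## 5 Algorithm

The method of Theorem 3.5 takes $A$, $b$ and $\sigma$ as input. It uses no bounds on the coordinates of $x^*$.

1. Set $x^0=0$.
2. For $j=0,\dots,J-1$, set $M_j=A-\Theta_j$ and solve
$$(M_j^TM_j+\lambda_j^2I)\,x^{j+1}=M_j^T\big(b+|x^j|-\Theta_jx^j\big).$$
3. Solve $(A-D(x^J))x=b$. Return $x$ if it satisfies (AVE), and report a failure otherwise.

In exact arithmetic the cost is $O(n^3\ln n)$ operations.

The test problems of [1, 11] satisfy (H) with $\sigma=10/\sqrt3$. Theorem 3.5 therefore applies to them directly.

**Corollary 5.1.** *Let the entries of $A$ be uniform on $[-10,10]$ and those of $x^*$ uniform on $[-1,1]$, all independent, and let $b=F(x^*)$. The algorithm solves $\lceil6\log_2n\rceil+1$ linear systems and returns $x^*$ with probability $1-O(n^{-1/4}\ln^5n)$.*

**Remark 1.** The smoothing is used in the Lipschitz bound for $f_i^2$. That bound makes (6) uniform over all possible iterates, so the dependence of $\Theta_j$ on $A$ needs no further treatment. The parameter $r_j$ levels off near $n^{-1/2}\ln^2n$ instead of tending to zero. This causes no bias, because only the Jacobian is smoothed.

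## Conclusion and Perspectives

For Gaussian data with $\sigma\sqrt n$ above a constant, the planted solution can be recovered with probability tending to one exactly when $\sigma n^{1/4}\to\infty$. A smoothing method attains the optimal error probability up to a factor $\ln^5n$ when $\sigma\le n$. Its guarantee holds for all distributions satisfying (H), including the standard test problems.

The results are asymptotic. We ran no numerical experiments, and our bounds give no information at the dimensions tested in [1].

The lower bound has two restrictions. It concerns $x^*$ itself, so a method that returns a twin still solves (AVE). It is also proved only for Gaussian data, and we do not claim it for $x^*$ uniform on a known cube, whose faces carry extra information.

Three questions remain open here:

- Can the logarithmic factor in Theorem 3.5 be removed?
- Does the optimal error probability tend to one when $\sigma n^{1/4}\to0$?
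- For Gaussian data with $n^{-1/2}\ll\sigma\ll n^{-1/4}$, can some solution be found in polynomial time?
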